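\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lev}{L\'{e}vy }

\title{American options under price-dependent exercise opportunities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study perpetual American options in an exponential \lev model, with a positive discount rate, when exercise opportunities arrive at a locally bounded rate that depends on the current price. P\'erez and Yamazaki proved that a barrier strategy is optimal when this rate is constant. For the put, we prove that a barrier strategy is optimal for \emph{every} such rate if the downward jumps have a \lev density $\pi$ with $e^y\pi(y)$ nondecreasing. For the call, under the usual growth condition, the same holds if the upward jumps have a nonincreasing \lev density. Under exponential moment assumptions, these conditions are also necessary for the conclusion to hold for all drifts, discount rates and strikes. No condition on the jumps is needed if the rate is nondecreasing (put) or nonincreasing (call). \\
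\noindent\small{AMS 2020 Subject Classifications: 60G40, 60G51, 91G20}
\end{abstract}

\maketitle

\section{Introduction}

When the asset price is an exponential \lev process, a perpetual American put or call should be exercised as soon as the price crosses a fixed level; see Mordecki \cite{M} and Alili and Kyprianou \cite{AK}. P\'erez and Yamazaki \cite[Theorem 3.1]{PY} showed that this structure survives when exercise is restricted to the arrival times of an independent Poisson process. The holder should then take the first opportunity at which the price lies beyond a barrier.

In this paper the opportunities arrive at a rate $\lambda(S_t)$ that depends on the price $S_t$. This covers liquidity that varies with the price, and contracts that may be exercised only in certain price ranges. The proof in \cite{PY} rests on the convexity of the value function. With a variable rate, the value function need not be convex or even monotone, and the log-price sampled at the opportunities is no longer a random walk.

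We obtain three results, all for a positive discount rate $r$ and, in the case of the call, under the growth condition $\E S_1<e^r$.

First, we prove that a barrier strategy is optimal in each of two situations (Theorem \ref{thm_main}). In the first, the \lev process is arbitrary and $\lambda$ is nondecreasing for the put or nonincreasing for the call; this contains the theorem of \cite{PY}. In the second, which is our main result, $\lambda$ is an \emph{arbitrary} locally bounded Borel function, and the jumps toward the exercise region have a \lev density $\pi$ such that
\[
e^y\pi(y)\text{ is nondecreasing on }(-\infty,0)\ \text{ (put)},\qquad
\pi(y)\text{ is nonincreasing on }(0,\infty)\ \text{ (call)}.
\]
These conditions do not involve the drift, the Gaussian part or the jumps in the other direction. They hold in the Kou, variance gamma, normal inverse Gaussian and CGMY models.

Second, we show that the hypotheses are sharp in the following sense. Under exponential moment assumptions, the condition on $\pi$ is necessary and sufficient for a barrier strategy to be optimal for all intensities, drifts, discount rates and strikes (Theorem \ref{thm_converse}). For the put in Merton's model with $N(m,\varsigma^2)$ jumps, for instance, this happens exactly when $m\ge-\varsigma^2$. Moreover, for the put under a general \lev process, monotonicity of $\lambda(s)$ cannot be weakened to monotonicity of $s^\varepsilon\lambda(s)$ for any $\varepsilon>0$ (Proposition \ref{prop_eps}).

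Third, when there are no jumps toward the exercise region and $\lambda$ is bounded away from zero deep in the money, we reduce the optimal barrier to one equation in terms of a first passage functional (Proposition \ref{prop_onesided}).

Stopping at Poisson times was introduced by Dupuis and Wang \cite{DW} and developed for diffusions by Lempa \cite{L}. The theorem of \cite{PY} was carried over to negative discount rates by Palmowski et al.\ \cite{PPY}. At a constant rate the problem is one of stopping a random walk, so the results of Darling et al.\ \cite{DLT} and, for monotone log-concave payoffs, of Lin and Yao \cite{LY} apply to it. General Markov processes are treated in \cite{LRS,LR}, and renewal or Erlang opportunities in \cite{MR,ST}. The work closest to ours is Hobson \cite{H}, who allows a state-dependent rate for one-dimensional diffusions and studies the monotonicity and convexity of the value function. We use his formulation of the problem and, for monotone $\lambda$, his coupling. Price dependence has also been studied in \lev models through the discount rate, with unrestricted exercise \cite{AP,RZ}. We know of no earlier result on the optimality of barriers for a price-dependent arrival rate in the presence of jumps.

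Section \ref{sec_problem} sets up the problem and Section \ref{sec_opt} proves the optimality of barrier strategies. Section \ref{sec_sharp} contains the converse results. Section \ref{sec_onesided} treats spectrally one-sided processes, and Section \ref{sec_examples} gives examples.

\section{The problem}\label{sec_problem}

The stock price is $S=\exp X$, where $X$ is a \lev process with \lev measure $\Pi$. Under $\p_s$ we have $S_0=s$, and we put $\p=\p_1$. An \emph{intensity} is a Borel function $\lambda:(0,\infty)\to[0,\infty)$ that is bounded on compact subsets of $(0,\infty)$. Let $N$ be a unit-rate Poisson random measure on $(0,\infty)^2$, independent of $X$. The set of exercise opportunities is
\[
\mathcal T:=\{t>0:\ (t,u)\text{ is an atom of $N$ for some }u\le\lambda(S_t)\}.
\]
It is locally finite. We list it in increasing order as $T_1,T_2,\dots$, with $T_n=\infty$ if it has fewer than $n$ points. Stopping times refer to the usual augmentation of the filtration of $(X,N)$, and $\mathcal A$ is the set of those with values in $\mathcal T\cup\{\infty\}$. Any expression $e^{-r\tau}f(S_\tau)$ is zero on $\{\tau=\infty\}$.

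Fix $r>0$ and $K>0$, and consider
\begin{equation}\label{value}
V_i(s):=\sup_{\tau\in\mathcal A}\E_s[e^{-r\tau}G_i(S_\tau)],\qquad i=p,c,
\end{equation}
where $G_c(s):=(s-K)^+$ and $G_p(s):=g(s)^+$. Here $g:[0,\infty)\to\R$ is concave and nonincreasing, with $g(0)>0=g(K)$. The \emph{standard put} is $g(s)=K-s$; capped puts and concave utilities of the put payoff are also included.

\begin{assump}\label{assump_call}
Whenever the call is considered, $\E S_1<e^r$.
\end{assump}

A strategy is \emph{optimal} if it attains \eqref{value} for every $s>0$. For a Borel set $D$, let
\[
\tau_D:=\inf\{T\in\mathcal T:S_T\in D\},\qquad \inf\varnothing=\infty.
\]
A \emph{barrier strategy} is $\tau_D$ with $D=(0,A]$ or $(0,A)$ for the put, and with $D=[B,\infty)$ or $(B,\infty)$ for the call. The endpoint matters only when $X$ is compound Poisson (possibly constant), since otherwise the resolvent has no atoms \cite[Proposition I.15]{B}.

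We shall use the following conditions on the intensity and on the jumps.
\begin{itemize}
\item[(I$_p$)] $\lambda$ is nondecreasing.
\item[(I$_c$)] $\lambda$ is nonincreasing.
\item[(J$_p$)] On $(-\infty,0)$, $\Pi$ has a density $\pi$ (possibly zero) such that $y\mapsto e^y\pi(y)$ is nondecreasing.
\item[(J$_c$)] On $(0,\infty)$, $\Pi$ has a nonincreasing density $\pi$ (possibly zero).
\end{itemize}

\begin{remark}[Unrestricted exercise]\label{rem_classical}
Let $\underline X$ and $\overline X$ be the running infimum and supremum of $X$, and let $\mathbf e_r$ be an independent exponential time of rate $r$. Put
\[
A_\infty:=K\,\E[\exp(\underline X_{\mathbf e_r})],\qquad B_\infty:=K\,\E[\exp(\overline X_{\mathbf e_r})].
\]
By \cite{M}, if all stopping times are allowed, then the standard put is worth $K-s$ for $s\le A_\infty$. Under Assumption \ref{assump_call}, $B_\infty<\infty$ and the call is worth $s-K$ for $s\ge B_\infty$.
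\end{remark}

\section{Optimality of barrier strategies}\label{sec_opt}

In place of convexity, we shall prove that $(V_p(s)-g(s))^+/s$ is nondecreasing. The call then follows by symmetry.

\subsection{Dynamic programming}
In this subsection $G\ge0$ is any bounded Borel payoff and $V$ is the corresponding value function. Write $R_qf(s):=\E_s\int_0^\infty e^{-qt}f(S_t)\diff t$, and let $\|\cdot\|$ be the supremum norm. The first lemma is a form of the Bellman principle; compare \cite{H,LRS,LR}.

\begin{lemma}\label{lem_dp}
The function $V$ is the unique bounded Borel solution of
\begin{equation}\label{fixed}
V=R_r[\lambda(G-V)^+].
\end{equation}
For every $\tau\in\mathcal A$,
\begin{equation}\label{regret}
V(s)-\E_s[e^{-r\tau}G(S_\tau)]=\E_s\Big[\sum_{n\ge1:\,T_n<\tau}e^{-rT_n}(G-V)^+(S_{T_n})+e^{-r\tau}(V-G)^+(S_\tau)\Big].
\end{equation}
In particular, $\tau_D$ is optimal whenever $\{V<G\}\subset D\subset\{V\le G\}$. For every stopping time $\sigma$,
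\begin{equation}\label{potential}
V(s)=\E_s\Big[\sum_{n\ge1:\,T_n\le\sigma}e^{-rT_n}(G-V)^+(S_{T_n})+e^{-r\sigma}V(S_\sigma)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $Qf(s):=\E_s[e^{-rT_1}f(S_{T_1})]$. The iterates $v_0=0$, $v_{j+1}=Q(G\vee v_j)$ increase to a bounded Borel solution of $v=Q(G\vee v)$.

Let $v$ be any such solution and let $\tau\in\mathcal A$. Put $T_0=0$ and $b_n:=\E_s[e^{-rT_n}v(S_{T_n});\tau>T_n]$. Then $b_0=v(s)$, and $b_n\to0$ because $T_n\to\infty$. By the strong Markov property,
\[
b_{n-1}-b_n=\E_s[e^{-rT_n}(G\vee v)(S_{T_n});\tau=T_n]+\E_s[e^{-rT_n}(G-v)^+(S_{T_n});\tau>T_n].
\]
Summing over $n\geq 1$ gives \eqref{regret} with $v$ in place of $V$. The right side is nonnegative and vanishes for $\tau=\tau_{\{v\le G\}}$, so $v=V$.

Taking $\tau=\infty$ gives $V(s)=\E_s\sum_{n\geq 1} e^{-rT_n}(G-V)^+(S_{T_n})$. Conditioning on $X$ turns this into \eqref{fixed}, and the strong Markov property at $\sigma$ turns it into \eqref{potential}. Finally, a bounded solution $v$ of \eqref{fixed} has the same series representation. Splitting off the first term gives $v=Q((G-v)^++v)=Q(G\vee v)$, whence $v=V$.
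\end{proof}

\begin{lemma}\label{lem_approx}
\emph{(i)} If $\lambda$ and $G$ are bounded and continuous, then $V$ is continuous.

\emph{(ii)} For any intensity $\lambda$ and any $s_1,s_2>0$, there is a sequence of bounded, continuous, strictly positive intensities whose value functions converge to $V$ at $s_1$ and $s_2$.
\end{lemma}

\begin{proof}
(i) Let $q>\|\lambda\|$. By \eqref{fixed} and the resolvent equation, $V$ is a fixed point of $v\mapsto R_{r+q}[qv+\lambda(G-v)^+]$. This map is a contraction on bounded Borel functions, with constant $q/(r+q)$, and it preserves continuity.

(ii) Let $\lambda'$ be another intensity, with opportunities $\mathcal T'$ built from the same $N$ and with value function $V'$. Let $\zeta$ be the first point of $\mathcal T\triangle\mathcal T'$. A strategy $\tau$ for one intensity becomes a strategy for the other if it is set to $\infty$ on $\{\tau\ge\zeta\}$. Hence
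\[
|V(s)-V'(s)|\le\|G\|\,\E_s[e^{-r\zeta}],\qquad\text{and}\qquad \E_s[e^{-r\zeta}]\le R_r|\lambda-\lambda'|(s).
\]
For $\lambda'=\lambda\wedge j$ we have $\zeta\to\infty$ a.s.\ as $j\to\infty$, so we may assume that $\lambda$ is bounded. It can then be approximated by bounded, continuous, strictly positive functions in $L^1$ of the finite measure $R_r(s_1,\cdot)+R_r(s_2,\cdot)$.
\end{proof}

\subsection{Monotonicity of the value of waiting}
In this subsection $G=G_p$ and $V=V_p$. For $a>0$, let $\ell_a(y)=\alpha-\beta y$ be the right tangent line of $g$ at $a$. Then $\ell_a\ge g$, $\alpha>0$ and $\beta\ge0$. Define
\[
h_a:=g\ \text{ on }[0,a],\qquad h_a:=\ell_a\ \text{ on }[a,\infty).
\]

\begin{lemma}\label{lem_tangent}
\emph{(i)} $V\le g$ on $(0,A_\infty]$, and $V>g$ on $(K,\infty)$.

\emph{(ii)} For $c\ge1$, $s\ge a$, $y>0$ and $\theta\in[0,1]$,
\begin{equation}\label{scaling}
\theta h_a(cy)-h_a(cs)\ge c\,[\theta h_a(y)-h_a(s)].
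\end{equation}
\end{lemma}

\begin{proof}
(i) Let $a\le A_\infty$. If $\beta=0$, then $V(a)\le\alpha=g(a)$. Otherwise $G(y)\le\beta(K'-y)^+$ with $K'=\alpha/\beta\ge K$, and Remark \ref{rem_classical} with strike $K'$ gives $V(a)\le\beta(K'-a)=g(a)$. On $(K,\infty)$ we have $g<0\le V$.

(ii) The function $\phi:=\ell_a-h_a$ is nonnegative, convex and zero on $[a,\infty)$, hence nonincreasing. The left side of \eqref{scaling} minus the right side equals $\alpha(c-1)(1-\theta)+\theta[c\phi(y)-\phi(cy)]\ge0$.
\end{proof}

\begin{proposition}\label{prop_I}
Under \emph{(I$_p$)}, for every \lev process, $s\mapsto(V(s)-g(s))^+/s$ is nondecreasing.
\end{proposition}

\begin{proof}
Suppose that $V(a)>g(a)$. Put $h=h_a$, and let $V^h\ge V$ be the value function for the payoff $h^+$. Since the holder may decline to stop, $V^h(s)=\sup_{\tau\in\mathcal A}\E_s[e^{-r\tau}h(S_\tau)]$.

Realize the prices started at $a$ and at $ca$, $c\ge1$, as $ae^{X}$ and $cae^{X}$ under $\p$, with the same $N$. As in the proof of \cite[Theorem 3.1]{H}, condition (I$_p$) makes every opportunity of the first an opportunity of the second. Apply \eqref{scaling} with $s=a$, $\theta=e^{-r\tau}$ and $y=ae^{X_\tau}$, take expectations, and maximize over $\tau$. This gives
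\begin{equation}\label{I_ineq}
V^h(ca)-h(ca)\ge c\,[V^h(a)-h(a)]\ge c\,[V(a)-g(a)]>0 .
\end{equation}
Thus $D:=\{V^h<h^+\}$ lies in $(0,a)$, where $h=g$. Since $\tau_D$ is optimal for $h^+$, we get $V^h\le V$. Now \eqref{I_ineq} and $g\le h$ yield $V(ca)-g(ca)\ge c[V(a)-g(a)]$.
\end{proof}

For a general intensity the two sets of opportunities cannot be compared. We therefore remove the exercise constraint above the lowest price at which waiting is profitable. We then show that the holder gains nothing from this freedom.

\begin{proposition}\label{prop_J}
Under \emph{(J$_p$)}, for every intensity, $s\mapsto(V(s)-g(s))^+/s$ is nondecreasing.
\end{proposition}

\begin{proof}
The claim compares two prices at a time. By Lemma \ref{lem_approx}(ii) we may assume that $\lambda$ is bounded and continuous, so that $V$ is continuous. We may also assume that $g$ is piecewise linear. Indeed, its linear interpolants $g_m$ on the grids $\{jK/m:j\ge0\}$ satisfy our assumptions and converge to $g$ pointwise, and $g_m^+\to g^+$ uniformly, so the value functions converge.

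Let $a:=\inf\{s:V(s)>g(s)\}$, which lies in $[A_\infty,K]$ by Lemma \ref{lem_tangent}(i), and write $\ell=\ell_a$, $h=h_a$. Then $V\le g$ on $(0,a]$ and $V(a)=g(a)$. Since $g=\ell$ on a right neighborhood of $a$, there are $a_j>a$ with
\begin{equation}\label{aj}
a_j\downarrow a,\qquad V(a_j)>\ell(a_j).
\end{equation}
Put $k:=(g-V)1_{(0,a]}\ge0$ and $f:=h-k$. The function $f$ is continuous and bounded above. It equals $V$ on $(0,a]$ and $\ell$ on $[a,\infty)$.

We work under $\p$, with $S^s:=se^X$ and $\rho_s:=\inf\{t\ge0:S^s_t\le a\}$. Note that $\rho_s$ is nondecreasing in $s$. For $s>a$ and any stopping time $\sigma\le\rho_s$, not necessarily in $\mathcal A$, define
\[
W(s,\sigma):=\E[e^{-r\sigma}f(S^s_\sigma)]-\ell(s)\in[-\infty,\infty).
\]

\emph{Step 1. For $s>a$, $c\ge1$ and $\sigma\le\rho_s$, we have $W(cs,\sigma)\ge c\,W(s,\sigma)$.}

Let $y\in\{s,cs\}$. The process $S^y$ stays above $a$ before $\sigma$, and $k=0$ on $[a,\infty)$. So $k(S^y_\sigma)$ can be positive only if $X$ jumps downward at $\sigma$. By the compensation formula,
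\[
\E[e^{-r\sigma}k(S^y_\sigma)]=\E\sum_{0<t\le\sigma}e^{-rt}k(S^y_{t-}e^{\Delta X_t})1_{\{\Delta X_t<0\}}=\E\int_0^\sigma e^{-rt}\,\bar k(S^y_t)\diff t,
\]
where $\bar k(z):=\int_{-\infty}^0k(ze^w)\pi(w)\diff w$. For $z>a$,
\[
\frac{\bar k(z)}{z}=\int_{-\infty}^{\log a}k(e^u)e^{-u}\,\big[e^{u-\log z}\pi(u-\log z)\big]\diff u,
\]
which is nonincreasing in $z$ by (J$_p$). Hence $\E[e^{-r\sigma}k(S^{cs}_\sigma)]\le c\,\E[e^{-r\sigma}k(S^s_\sigma)]$. The claim follows from this and \eqref{scaling}.

\emph{Step 2. For $s>a$ there is a stopping time $\sigma_s$ with $0<\sigma_s\le\rho_s$ and}
\begin{equation}\label{sandwich}
W(s,\rho_s)\le V(s)-\ell(s)\le W(s,\sigma_s).
\end{equation}

The first inequality follows from \eqref{potential} with $\sigma=\rho_s$, because $f=V$ on $(0,a]$. For the second, let $\tau$ be the strategy $\tau_{\{V<G\}}$ for the price $S^s$, and put $\sigma_s:=\tau\wedge\rho_s$. Since $\rho_s$ is independent of $N$, it is a.s.\ not an opportunity. So \eqref{potential} gives
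\[
V(s)=\E[e^{-r\tau}G(S^s_\tau);\tau<\rho_s]+\E[e^{-r\rho_s}V(S^s_{\rho_s});\rho_s<\tau].
\]
On $\{V<G\}\cap(a,\infty)$ we have $G=g\le f$. The right side is therefore at most $\E[e^{-r\sigma_s}f(S^s_{\sigma_s})]$.

\emph{Step 3. For $s>a$ and $\sigma\le\rho_s$, we have $W(s,\sigma)\le W(s,\rho_s)$.}

Assume $W(s,\sigma)>-\infty$, and let $\mathcal S$ be the set of stopping times $\sigma'\le\rho_s$ with $W(s,\sigma')\ge W(s,\sigma)$. This set is closed under increasing limits. That follows from Fatou's lemma, because $X$ is quasi-left-continuous, $f$ is continuous, and $e^{-rt}f(S^s_t)\le e^{-rt}g(0)$.

Starting from $\sigma^0=\sigma$, choose $\sigma^{n}\in\mathcal S$ with $\sigma^n\ge\sigma^{n-1}$ and
\[
\E e^{-\sigma^n}\le\inf\{\E e^{-\sigma'}:\sigma'\in\mathcal S,\ \sigma'\ge\sigma^{n-1}\}+1/n .
\]
The limit $\sigma^*$ belongs to $\mathcal S$ and is maximal: any $\sigma'\in\mathcal S$ with $\sigma'\ge\sigma^*$ equals $\sigma^*$ a.s.

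Suppose that $\p(\sigma^*<\rho_s)>0$. Then for some $j$ the event $E:=\{\sigma^*<\rho_s,\ S^s_{\sigma^*}\ge a_j\}$ has positive probability. Let $\tilde\sigma>0$ be the time $\sigma_{a_j}$ computed from the increments of $(X,N)$ after $\sigma^*$. Put $\sigma':=\sigma^*+\tilde\sigma$ on $E$ and $\sigma':=\sigma^*$ elsewhere. We have $\sigma'\le\rho_s$, because $\sigma_{a_j}\le\rho_{a_j}\le\rho_y$ for $y\ge a_j$. For such $y$, Step 1, \eqref{sandwich} and \eqref{aj} give
\[
W(y,\sigma_{a_j})\ge(y/a_j)\,W(a_j,\sigma_{a_j})>0.
\]
By the strong Markov property, and since $f=\ell$ above $a$,
\[
W(s,\sigma')-W(s,\sigma^*)=\E\Big[e^{-r\sigma^*}\,W(y,\sigma_{a_j})\big|_{y=S^s_{\sigma^*}};\,E\Big]\ge0 .
\]
Thus $\sigma'\in\mathcal S$, contradicting maximality. Hence $\sigma^*=\rho_s$ a.s., which proves the claim.

\emph{Step 4. Conclusion.} For $s>a$ and $c\ge1$, Steps 2, 3, 1 and 2, in this order, give
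\[
V(cs)-\ell(cs)\ge W(cs,\rho_{cs})\ge W(cs,\sigma_s)\ge c\,W(s,\sigma_s)\ge c\,[V(s)-\ell(s)].
\]
So $(V(s)-\ell(s))/s$ is nondecreasing on $(a,\infty)$, and it is positive there by \eqref{aj}. The function $\ell-g$ is convex, nonnegative and zero at $a$, so $(\ell(s)-g(s))/s$ is also nonnegative and nondecreasing on $(a,\infty)$. Adding the two, and recalling that $V\le g$ on $(0,a]$, finishes the proof.
\end{proof}

\subsection{The main theorem}
We pass to the call by the put--call symmetry of Fajardo and Mordecki \cite{FM}, used for Poisson opportunities in \cite{PPY}. Let $\hat r:=r-\log\E S_1>0$, and change measure by the martingale $e^{-(r-\hat r)t}S_t/S_0$. Under the new measure, $\hat X:=-X$ is a \lev process with \lev measure $e^{-y}\Pi(-\diff y)$, and $N$ is still an independent unit-rate Poisson measure. With $\hat S:=1/S$,
\begin{equation}\label{symmetry}
\E_s[e^{-r\tau}(S_\tau-K)^+]=sK\,\hat\E_{1/s}[e^{-\hat r\tau}(1/K-\hat S_\tau)^+].
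\end{equation}
The call thus becomes a standard put on $\hat S$, with strike $1/K$ and intensity $\hat\lambda(s):=\lambda(1/s)$. Conditions (I$_c$) and (J$_c$) are equivalent to (I$_p$) for $\hat\lambda$ and (J$_p$) for $\hat X$, respectively.

Denote the value of a barrier strategy, started at its own barrier, by
\[
v_p(A):=\E_A\big[e^{-r\tau_{(0,A]}}G_p(S_{\tau_{(0,A]}})\big],\qquad
v_c(B):=\E_B\big[e^{-r\tau_{[B,\infty)}}G_c(S_{\tau_{[B,\infty)}})\big].
\]

\begin{theorem}\label{thm_main}
\emph{(1)} Assume \emph{(I$_p$)} or \emph{(J$_p$)}. Then
\[
D_p:=\{s:V_p(s)\le g(s)\}=\{A:v_p(A)\le g(A)\}
\]
is an interval with endpoints $0$ and $A^*\in[A_\infty,K]$, and the barrier strategy $\tau_{D_p}$ is optimal for the put.

\emph{(2)} Let Assumption \ref{assump_call} hold, and assume \emph{(I$_c$)} or \emph{(J$_c$)}. Then
\[
D_c:=\{s:V_c(s)\le s-K\}=\{B:v_c(B)\le B-K\}
\]
is an interval with endpoints $B^*\in[K,B_\infty]$ and $\infty$, and the barrier strategy $\tau_{D_c}$ is optimal for the call.
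\end{theorem}

\begin{proof}
(1) By Propositions \ref{prop_I} and \ref{prop_J}, the function $w:=(V_p-g)^+$ is nondecreasing. Together with Lemma \ref{lem_tangent}(i), this shows that $D_p=\{w=0\}$ is an interval of the stated form. Since $\{V_p<G_p\}\subset D_p\subset\{V_p\le G_p\}$, the strategy $\tau_{D_p}$ is optimal by Lemma \ref{lem_dp}.

If $A\in D_p$, then $v_p(A)\le V_p(A)\le g(A)$. If $A\notin D_p$, then $w(A)>0$ and $(G_p-V_p)^+=0$ on $(A,\infty)$. So \eqref{regret} with $\tau=\tau_{(0,A]}>0$ gives
\[
V_p(A)-v_p(A)\le\E_A[e^{-r\tau}w(S_\tau)]\le w(A)\,\E_A[e^{-r\tau}]<V_p(A)-g(A).
\]
Hence $v_p(A)>g(A)$.

(2) Apply (1) to the put in \eqref{symmetry}. The bound $B^*\le B_\infty$ follows from Remark \ref{rem_classical}.
\end{proof}

\begin{remark}
If $\lambda$ is bounded and continuous, then $V_i$ is continuous by Lemma \ref{lem_approx}(i) and \eqref{symmetry}. The barrier then belongs to $D_i$, and it differs from $K$ whenever $V_i(K)>0$. A constant intensity satisfies both (I$_p$) and (I$_c$), so we recover \cite[Theorem 3.1]{PY}. On the other hand, if $\lambda$ vanishes near $0$, then $V_p(0+)=V_p(\infty)=0$, so $V_p$ is neither convex nor monotone unless it is identically zero.
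\end{remark}

\section{Sharpness of the conditions}\label{sec_sharp}

In the proofs of this section, functions are written in the log-price $x$, and $G(x):=(K-e^x)^+$. Let $\cL$ be the integro-differential generator of $X$. If $F$ is bounded and continuous, and $C^2$ near $x$, then $\cL F(x)$ is well defined and
\begin{equation}\label{generator}
\E F(x+X_t)=F(x)+t\,\cL F(x)+o(t),\qquad t\downarrow0 .
\end{equation}
To see this, split $F$ into a compactly supported $C^2$ function and a function vanishing near $x$, and use \cite[Theorem 31.5 and Corollary 8.9]{S}. The next lemma constructs an intensity from a test function.

\begin{lemma}\label{lem_test}
Let $u\in C^2(\R)$ be bounded, with bounded first and second derivatives, and suppose that $(r-\cL)u\ge0$. Suppose also that there are $x_1<x_2<\log K$ with $u(x_1)>G(x_1)$, $u(x_2)<G(x_2)$ and
\begin{equation}\label{test}
(\cL-r)G(x_1)>\int(G-u)^+(x_1+y)\,\Pi(\diff y).
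\end{equation}
Then there is a bounded, continuous, strictly positive intensity for which the standard put has no optimal barrier strategy.
\end{lemma}

\begin{proof}
The process $e^{-rt}u(X_t)$ is a bounded supermartingale tending to $0$, so $u\ge0$. Let $v$ be the value function for the payoff $F:=G\wedge u$ and a constant intensity $q$. By optional stopping $v\le u$, so $v(x_2)<G(x_2)$.

Exercising at $T_1$ shows that $v\ge qR_{r+q}F$. Since $F=G$ near $x_1$, \eqref{generator} and \eqref{test} give
\[
q\,(qR_{r+q}F-F)(x_1)\xrightarrow{q\uparrow\infty}(\cL-r)F(x_1)>0 .
\]
Fix $q$ so large that $v(x_1)>G(x_1)$. Define $\lambda_0:=q(F-v)^+/(G-v)$ on $\{G>v\}$ and $\lambda_0:=0$ elsewhere. Then $0\le\lambda_0\le q$ and $\lambda_0(G-v)^+=q(F-v)^+$. By the uniqueness in Lemma \ref{lem_dp}, $v$ is the value function of the standard put with intensity $\lambda_0$.

By Lemma \ref{lem_approx}, there is a bounded, continuous, strictly positive intensity whose value function satisfies $V>G$ on $U_1$ and $V<G$ on $U_2$, for disjoint open intervals $U_1\ni x_1$ and $U_2\ni x_2$. The exercise set of a barrier strategy either contains $U_1$ or misses $U_2$. Starting from $x_i$, the event $\{T_1<\infty,\ X_{T_1}\in U_i\}$ has positive probability. So the right side of \eqref{regret} is positive at $x_1$ in the first case, and at $x_2$ in the second.
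\end{proof}

\begin{theorem}\label{thm_converse}
Let $Y$ be a \lev process with \lev measure $\Pi$, and consider the models $X_t-X_0=Y_t-d\,t$, $d\in\R$.

\emph{(1)} Suppose that $\E e^{\theta Y_1}<\infty$ for all $\theta\le1$. The standard put has an optimal barrier strategy for all $d$, all $r,K>0$ and all intensities if and only if \emph{(J$_p$)} holds.

\emph{(2)} Suppose that $\E e^{\theta Y_1}<\infty$ for all $\theta\ge0$. The call has an optimal barrier strategy for all $d$ and $r,K>0$ satisfying Assumption \ref{assump_call}, and all intensities, if and only if \emph{(J$_c$)} holds.

In both cases, when the condition fails there is a counterexample with a bounded, continuous, strictly positive intensity.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm_main}. In (1), suppose that (J$_p$) fails. For every sufficiently large $d$ we shall find $r$, $K$ and $u$ as in Lemma \ref{lem_test}. Let $\cL_0$ be the generator of $Y$, so that $\cL F=\cL_0F-d\,F'$. Put
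\[
\nu(z):=\Pi((-\infty,-z]),\qquad L:=\sup\{z>0:\nu(z)>0\}\in(0,\infty],\qquad \epsilon:=\min(1,L/6).
\]

\emph{Step 1. Choices that do not depend on $d$.} For a smooth $\varphi\ge0$ with compact support in $(-\epsilon,0)$, let
\[
p(x):=e^{-x}\int\varphi(x+y)\,\Pi(\diff y),\qquad x\ge0 .
\]
This smooth function is the convolution of $e^{-x}\varphi(x)$ with the measure $\mu(\diff z):=e^{-z}\Pi(-\diff z)$ on $(0,\infty)$. If $p$ were nonincreasing for every such $\varphi$, then letting $\varphi$ approach a unit mass at $0$ would give $\mu'\le0$ in the sense of distributions. That is (J$_p$). We can therefore fix $\varphi$ and $0<x_1<x_2$ such that $p$ is strictly increasing on $[x_1,x_2]$. As $p(x_2)>0$, we have $x_1<L$.

Choose $M>0$ with
\begin{equation}\label{M}
Mp(x_1)<1,\qquad M\int_{x_1}^{x_2}e^xp(x)\diff x>e^{x_2}-e^{x_1}.
\end{equation}
There is a smooth $\xi\ge0$, with compact support in $(-\epsilon,\infty)$, such that
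\begin{equation}\label{xi}
\xi(x_1)<e^{x_1},\qquad\xi(x_2)>e^{x_2},\qquad\xi'(x)\le Me^xp(x)\quad\text{for }x\ge0 .
\end{equation}
Indeed, take $\xi$ constant and slightly below $e^{x_1}$ on $[0,x_1]$. Let it rise on $[x_1,x_2]$ by nearly $M\int_{x_1}^{x_2}e^xp(x)\diff x$, and then let it decrease to $0$. Put $C_0:=\|\cL_0\xi\|+\|\xi\|$ and $\kappa:=x_1/3$.

\emph{Step 2. Choice of $K$ and $r$.} Since $Y_{0+}=0$ and $Y_t/t\to\E Y_1\in\R$ as $t\to\infty$, we have $\sup_{t\geq 0}(Y_t-d\,t)\downarrow0$ a.s.\ as $d\uparrow\infty$. Let $d>0$ be so large that $\p(\overline X_\infty\le\kappa)\ge1/2$. Put $\eta:=dM\varphi+\xi$ and $C_1:=\|\cL\eta\|+\|\eta\|$. There are $z\ge\epsilon$ and $K$ with
\begin{equation}\label{K}
K\nu(z+2\kappa)\ge2C_1,\qquad K\nu(z+3\kappa)\le1,\qquad K>\max(C_0,e^{x_2}).
\end{equation}
If $L<\infty$, take $z=L-5\kappa/2>L/6$ and $K$ large. If $L=\infty$, the moment assumption makes $\nu$ decay faster than any exponential, so $\nu(z+3\kappa)/\nu(z+2\kappa)\to0$ along some sequence $z\to\infty$. In that case take $z$ far along this sequence and $K=1/\nu(z+3\kappa)$. Set $r:=C_0/K\in(0,1)$.

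\emph{Step 3. The test function.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-z-\kappa]$ and to $1$ on $[-z,\infty)$. Define
\[
\omega(x):=\E\chi(x+\overline X_{\mathbf e_r}),\qquad u:=K\omega-\eta .
\]
Then $\omega$ is smooth with bounded derivatives and takes values in $[0,1]$. It equals $1$ on $[-z,\infty)$ and is at most $1/2$ on $(-\infty,-z-2\kappa]$. Moreover,
\[
e^{-rt}\E\omega(x+X_t)=\E\Big[\chi\Big(x+\sup_{t\le t'\le\mathbf e_r}X_{t'}\Big);\mathbf e_r>t\Big]\le\omega(x),
\]
so $(r-\cL)\omega\ge0$ everywhere. For $x\ge-z$ we have $(r-\cL)\omega(x)=r+\int(1-\omega(x+y))\Pi(\diff y)$.

We check that $(r-\cL)u=K(r-\cL)\omega+(\cL-r)\eta$ is nonnegative.
\begin{itemize}
\item If $x\le-\epsilon$, both terms are nonnegative, because $\eta\ge0$ vanishes near $x$.
\item If $-\epsilon\le x\le0$, the first term is at least $K\nu(z+2\kappa)/2\ge C_1$, and the second is at least $-C_1$.
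\item If $x\ge0$, the first term is at least $rK=C_0$. The second equals $d\,[Me^xp(x)-\xi'(x)]+(\cL_0-r)\xi(x)$, which is at least $-C_0$ by \eqref{xi}.
\end{itemize}

\emph{Step 4. The remaining hypotheses.} On $[0,x_2]$ we have $G(x)-u(x)=\xi(x)-e^x$. By \eqref{xi}, $u(x_2)<G(x_2)$, and $u>G$ on a neighborhood of $x_1$ that does not depend on $d$. Outside this neighborhood we use the bound $(G-u)^+\le K(1-\omega)+dM\varphi+\xi$. Since $x_1=3\kappa$, \eqref{K} gives
\[
\int(G-u)^+(x_1+y)\Pi(\diff y)\le 1+dMe^{x_1}p(x_1)+C_2,
\]
with $C_2$ independent of $d$. On the other hand, $G(x)\ge K-e^x$, with equality near $x_1$, and $rG\le C_0$. Hence
\[
(\cL-r)G(x_1)\ge(d-\log\E e^{Y_1})\,e^{x_1}-C_0 .
\]
As $Mp(x_1)<1$ by \eqref{M}, inequality \eqref{test} holds for all large $d$. Lemma \ref{lem_test} now proves (1).

For (2), let $\hat Y$ be obtained from $Y$ as in \eqref{symmetry}. It satisfies the moment assumption of (1), and it violates (J$_p$) if $Y$ violates (J$_c$). For every large $d$, the above gives a counterexample for the put driven by $\hat Y_t-d\,t$, with some discount rate $\hat r>0$. By \eqref{symmetry}, this is a counterexample for the call driven by $Y_t+d\,t$, with $r=\hat r+d+\log\E e^{Y_1}$. This $r$ satisfies Assumption \ref{assump_call} and is positive for large $d$.
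\end{proof}

Theorem \ref{thm_converse} concerns the whole family of drifts. We do not claim that (J$_p$) is necessary for one fixed drift and discount rate, or without the moment assumption.

We next show that (I$_p$) cannot be relaxed by any power of the price.

\begin{proposition}\label{prop_eps}
Let $-X$ be a Poisson process of rate one and let $\varepsilon>0$. There are $r,K>0$ and a bounded intensity, with $s^\varepsilon\lambda(s)$ nondecreasing, for which the standard put has no optimal barrier strategy.
\end{proposition}

\begin{proof}
Take $\lambda(e^x):=e^{-\varepsilon(x-\lfloor x\rfloor)}1_{\{x\ge0\}}$, and let $v$ be the value of exercising at $T_1$. Consider a starting point $x=j+\theta<\log K$, with $j\ge0$ an integer and $\theta\in[0,1)$. The process leaves each nonnegative site without an opportunity with probability $\gamma_\theta:=1/(1+e^{-\varepsilon\theta})$. Therefore
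\[
\lim_{r\downarrow0}\,[G(x)-v(x)]=K\gamma_\theta^{\,j+1}-c_{j,\theta}\,e^x,\qquad c_{j,\theta}:=1-(1-\gamma_\theta)\sum_{i=0}^j(\gamma_\theta/e)^i\le1 .
\]
We have $\gamma_0=1/2$ and $c_{j,0}\ge(e-1)/(2e-1)>1/3$. Since $\gamma_{1/2}>1/2$, we can choose an integer $m\geq 0$ and then $K$ with
\[
e^{m+1/2}\,\gamma_{1/2}^{-m-1}<K<2^{m+1}e^m/3 .
\]
For small $r$ it follows that $V(m)\ge v(m)>G(m)$, and that $v<G$ on $E:=\{1/2,3/2,\dots,m+1/2\}$. Starting from $E$, all opportunities occur in $E$. So the iterates $v_j$, $j\ge1$, in the proof of Lemma \ref{lem_dp} all equal $v$ on $E$, and $V(m+1/2)<G(m+1/2)$.

A barrier strategy either exercises at $m$ or does not exercise at $m+1/2$. The first opportunity occurs at the starting point with positive probability, so in both cases \eqref{regret} shows that the strategy is not optimal.
\end{proof}

\section{Spectrally one-sided case}\label{sec_onesided}

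The jump condition holds trivially for the call when $X$ is spectrally negative, and for the put when $X$ is spectrally positive; as usual, monotone paths are excluded. Put $Z:=X$ in the first case and $Z:=-X$ in the second. Then $Z$ is spectrally negative, and the barrier strategies are $\tilde\tau_b:=\inf\{T\in\mathcal T:Z_T\ge b\}$. Let $\tilde\lambda$ and $\tilde G$ be the intensity and the payoff as functions of $Z$, and let $\tilde\E_z$ denote expectation when $Z_0=z$. For $q>0$, let $\Phi(q)$ be the positive root of $\log\tilde\E_0e^{\theta Z_1}=q$.

Let $Z^*$ be the dual process, whose increments are those of $-Z$, and let $\rho^*_b:=\inf\{t\geq 0:Z^*_t\le b\}$. Since $Z^*$ has no negative jumps, the strong Markov property gives a positive function $H$, unique up to a constant factor, such that
\[
\frac{H(y)}{H(b)}=\E\Big[\exp\Big(-\int_0^{\rho^*_b}\big(r+\tilde\lambda(Z^*_t)\big)\diff t\Big)\,\Big|\,Z^*_0=y\Big],\qquad y\ge b .
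\]
Such functionals are studied by Li and Palmowski \cite{LP}, by means of Volterra equations whose kernel is the scale function.

\begin{proposition}\label{prop_onesided}
In the two cases above, suppose that $\liminf_{z\to\infty}\tilde\lambda(z)>0$. For $z\le b$,
\[
\tilde\E_z\big[e^{-r\tilde\tau_b}\tilde G(Z_{\tilde\tau_b})\big]=e^{\Phi(r)z}\,\Gamma(b),\qquad
\Gamma(b):=\frac{\int_b^\infty\tilde G(y)\tilde\lambda(y)H(y)\diff y}{\int_b^\infty e^{\Phi(r)y}\tilde\lambda(y)H(y)\diff y}.
\]
The equation $e^{\Phi(r)b}\Gamma(b)=\tilde G(b)$ has a smallest root $b^*$, and $\tilde\tau_{b^*}$ is optimal.
\end{proposition}

\begin{proof}
Let $U$ and $U^*$ be the potential operators of $Z$ and $Z^*$ killed at rate $r+\tilde\lambda1_{[b,\infty)}$. By time reversal they are in duality with respect to Lebesgue measure. For Borel $F\ge0$, put $f:=F\tilde\lambda1_{[b,\infty)}$, so that $\tilde\E_z[e^{-r\tilde\tau_b}F(Z_{\tilde\tau_b})]=Uf(z)$.

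Since $Z$ has no positive jumps, $Uf(z)=e^{\Phi(r)(z-b)}Uf(b)$ for $z\le b$; see \cite[Theorem VII.1]{B}. Duality and the strong Markov property at $\rho_b^*$ then give
\[
\frac{Uf(b)}{\Phi(r)}=\int_{-\infty}^bUf(z)\diff z=\int_b^\infty f(y)\,U^*1_{(-\infty,b)}(y)\diff y=C_b\int_b^\infty F(y)\tilde\lambda(y)H(y)\diff y,
\]
where $C_b:=U^*1_{(-\infty,b)}(b)/H(b)\in(0,\infty)$ does not depend on $F$.

To find $C_b$, take $F(y)=e^{\Phi(r)y}$. Under the measure defined by the martingale $e^{-rt+\Phi(r)(Z_t-Z_0)}$, the process $Z$ drifts to $+\infty$, so $\tilde\tau_b<\infty$ a.s.\ by the assumption on $\tilde\lambda$. Hence $Uf(b)=e^{\Phi(r)b}$ for this $F$. Taking $F=\tilde G$ now gives the formula, and shows that both integrals in $\Gamma$ are finite.

The function $\Gamma$ is thus positive and continuous. By Theorem \ref{thm_main}, $\{b:e^{\Phi(r)b}\Gamma(b)\le\tilde G(b)\}$ is a half-line and is an optimal exercise set. Its endpoint is the smallest root.
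\end{proof}

For the call with a constant intensity $\lambda>0$, we have $H(y)=e^{-\Phi(r+\lambda)y}$ and
\[
e^{b^*}=K\,\frac{\Phi(r)}{\Phi(r)-1}\,\frac{\Phi(r+\lambda)-1}{\Phi(r+\lambda)},
\]
which is the barrier found in \cite[Section 4.1.2]{PY}.

\section{Examples}\label{sec_examples}

Both (J$_p$) and (J$_c$) hold if the \lev density is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. This is so for the Black--Scholes, Kou and hyperexponential models. It is also so whenever $X_1$ is self-decomposable, because $|y|\pi(y)$ then has this monotonicity \cite[Corollary 15.11]{S}. The variance gamma, normal inverse Gaussian, Meixner and infinite-activity CGMY models are of this kind. In all these models a barrier strategy is optimal for every intensity, both for the put and, under Assumption \ref{assump_call}, for the call.

In Merton's model the jumps are $N(m,\varsigma^2)$, and $(\log\pi)'(y)=(m-y)/\varsigma^2$. Hence (J$_p$) is equivalent to $m\ge-\varsigma^2$, and (J$_c$) to $m\le0$. All exponential moments are finite, so Theorem \ref{thm_converse} applies. The standard put has an optimal barrier strategy for all intensities, drifts, discount rates and strikes if and only if $m\ge-\varsigma^2$. For the call, within the range of Assumption \ref{assump_call}, the same holds if and only if $m\le0$.

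\end{document}
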